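# A Stability Proof of the Bias and Variance Approximations for Local Likelihood Estimation in Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kauermann and Opsomer (2000) derived the asymptotic bias and variance of a local polynomial likelihood estimator for generalized additive models with two covariates. We obtain their theorem, with three corrections to the printed formulas, from a single stability bound for the backfitting matrix. The bound follows from one concentration inequality for bin counts. It holds for any fixed number of covariates having a continuous density on a rectangle and positive marginal densities, and for all bandwidths with $h_r\to0$ and $nh_r/\log n\to\infty$. No contraction condition is needed. As in the original proof, the bias and variance are those of the leading term of the estimator. We also show that the score equations have a consistent solution with probability tending to one, and we bound its distance from the leading term.

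Keywords: backfitting, generalized additive models, local likelihood, local polynomial regression, matrix concentration, stability.

## 1 Introduction

Generalized additive models (Hastie and Tibshirani, 1990) relate a response to $q$ covariates through a predictor

$$\eta(\boldsymbol x)=\alpha+\gamma_1(x_1)+\dots+\gamma_q(x_q). \tag{1}$$

They are usually fitted by smoothing one component at a time while the others are held fixed. Kauermann and Opsomer (2000), KO below, studied the fixed point of this procedure when each step is a local polynomial likelihood fit. Their main result, Theorem 3.1, gives the bias and variance for $q=2$ and shows that the convergence rates are one-dimensional.

Their proof has three stages. A formal series inversion relates the estimator to the oracle estimators, which know all components but one. The means, variances and cross-covariances of the oracle estimators are then obtained from a companion preprint. Finally, following Opsomer and Ruppert (1997), a product of smoother matrices is approximated entry by entry using empirical process theory, its powers are summed under a contraction condition, and the moments are carried through a partitioned inverse. Existence of the estimator is assumed.

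For the identity link, Opsomer (2000) gives recursive formulas when $q>2$, and Xia (2009) proves convergence of bivariate Nadaraya–Watson backfitting without the contraction condition. Lee, Mammen and Park (2010) study backfitting for quantiles. The related smooth backfitting estimator has a theory based on projections (Mammen, Linton and Nielsen, 1999; Yu, Park and Mammen, 2008). Hiabu, Mammen and Meyer (2022) simplified that theory for additive models with bandwidths of order $n^{-1/5}$.

In this article, we never compute the inverse of the backfitting matrix. We show only that it is bounded in a mean square norm, by comparing sample and population inner products of step functions. The bias is then verified by substituting its limit into the equations, and the variance follows from one estimate of the cross terms. This proves the main theorem for all $q$ at once. The same bound replaces the series inversion, and a counting argument completes the existence proof.

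Several ingredients are borrowed. Compact conditional expectation operators play the same role in Mammen et al. (1999), and the passage from a compact operator to its discretization is in the manner of Anselone (1971). Comparing inner products on piecewise polynomials goes back to work such as Stone (1986), and Tan and Zhang (2017) do so by matrix concentration. Yu et al. (2008) solve their nonlinear equations by a Newton–Kantorovich argument, which our contraction resembles. The counting argument combines the leave-one-out idea of Chen, Fan, Ma and Wang (2019) with the subset counting of Schmidt, Siegel and Srinivasan (1995).

Section 2 defines the estimator and relates it to its leading term. Section 3 states the main theorem, and Section 4 discusses its scope. All proofs are in the Appendix.

## 2 Local Likelihood Estimation

### 2.1 The Estimator

Let $(\boldsymbol x_j,y_j)$, $j=1,\dots,n$, be independent and identically distributed. The vector $\boldsymbol x_j=(x_{1j},\dots,x_{qj})\in[0,1]^q$ has density $f$ with marginals $f_r$, and $\boldsymbol X$ denotes the whole design. Given $\boldsymbol x_j$, the response follows a nondegenerate exponential family with known dispersion $\phi$ and log-likelihood

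$$l_j(\eta)=\{y_j\theta(\eta)-\kappa(\theta(\eta))\}/\phi .$$

The true parameter is $\eta_j=\eta(\boldsymbol x_j)$. Write

$$\varepsilon_j=l_j'(\eta_j),\qquad v_j=v(\boldsymbol x_j)=E(\varepsilon_j^2\mid\boldsymbol x_j),\qquad \bar v_r(t)=E\{v(\boldsymbol x)\mid x_r=t\}.$$

We identify a function of $x_r$ with its vector of values at $x_{r1},\dots,x_{rn}$ when convenient. The centered version of a vector $a$ is $a^+=a-\sum_jv_ja_j/\sum_jv_j$.

For a kernel $K$, bandwidths $h_r$ and degrees $p_r$, put $z_r(t)=(1,t,\dots,t^{p_r})^T$ and

$$w_{rj}(x)=\frac1{nh_r}K\Big(\frac{x_{rj}-x}{h_r}\Big),\qquad z_{rj}(x)=z_r\Big(\frac{x_{rj}-x}{h_r}\Big).$$

The local likelihood estimator is defined through polynomials $\widehat P_{ri}$ of degree $p_r$ that satisfy

$$\sum_jw_{rj}(x_{ri})z_{rj}(x_{ri})\,l_j'\Big(\widehat P_{ri}(x_{rj})+\widehat\alpha+\sum_{s\ne r}\widehat\gamma_s(x_{sj})\Big)=0\quad\text{for all }r,i. \tag{2}$$

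Here $\widehat\gamma_r(x_{ri})$ is $\widehat P_{ri}(x_{ri})$ minus a centering constant that depends only on $r$. We measure the error by

$$\Delta_r=\widehat\gamma_r^+-\gamma_r^+,$$

which is the centering built into the smoother matrices of KO. Constants added to $\widehat\alpha$ or $\widehat\gamma_s$ are absorbed by the polynomials, so the choice of these constants does not affect $\Delta$.

### 2.2 Relationship with the Oracle Estimators

Let $[\,\cdot\,]_0$ denote the first coordinate. The weighted local polynomial smoother acts on $e\in\mathbb R^n$ by

$$S_re(x)=\Big[F_r(x)^{-1}\sum_jw_{rj}(x)z_{rj}(x)e_j\Big]_0,\qquad F_r(x)=\sum_jw_{rj}(x)v_jz_{rj}(x)z_{rj}(x)^T .$$

Put $W_r=S_r\,\mathrm{diag}(v_1,\dots,v_n)$. The leading term of the $r$th oracle error and the backfitting matrix $M$ on $\mathbb R^{nq}$ are given by

$$\xi_r=(S_r\varepsilon+W_r\gamma_r-\gamma_r)^+,\qquad (Mg)_r=g_r+\sum_{s\ne r}(W_rg_s)^+ .$$

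The leading term of $\Delta$ is $L=M^{-1}\xi$. We use the following assumptions.

- **A1** *Each $\gamma_r$ has $p_r+1$ continuous derivatives on $[0,1]$.*
- **A2** *$K$ is a continuous symmetric density that vanishes outside $[-1,1]$.*
- **A3** *$f$ is continuous on $[0,1]^q$, and each $f_r$ is positive on $[0,1]$.*
- **A4** *On a neighborhood of the range of (1), $\theta$ has three continuous derivatives, $\theta'\ne0$, and $\theta$ takes values in the interior of the natural parameter space.*
- **A5** *$h_r\to0$ and $nh_r/\log n\to\infty$ for each $r$.*

These are A1 and A2′–A5′ of KO, with the conventions that we take to be implicit there: the covariates range over intervals, the kernel is a symmetric density, and the log-likelihood has the third derivative used in their expansions. We do not need odd degrees, their conditions on sign changes, or their contraction condition A6′. Write

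$$h=\min_rh_r,\qquad \beta=\sum_rh_r^{p_r+1},\qquad \sigma^2=\frac1{nh}.$$

**Theorem 2.1** *Under A1–A5, there are a constant $\rho>0$ and an event of probability $1-o(n^{-k})$, for every $k$, on which $M$ is invertible and (2) has a solution whose arguments of $l_j'$ lie within $\rho$ of $\eta_j$ whenever they receive positive weight. All such solutions have the same error $\Delta$, and $\max_{r,i}|\Delta_{ri}|=o_p(1)$. If we put $\widehat\gamma=0$ off this event, then for fixed $r$ and $i$,*

$$E\{(\Delta_{ri}-L_{ri})^2\mid\boldsymbol X\}^{1/2}=o_p(\beta)+O_p(\sigma^2). \tag{3}$$

Remarks:

1. KO assume that (2) has a unique solution. Under that assumption, the solution in the theorem is their estimator.

2. With the terms $s\neq r$ deleted, the same proof shows that $\xi$ approximates the oracle errors to the same order. Thus $\Delta$ equals $M^{-1}$ times the oracle errors, up to a remainder of that order. This is the form in which KO use their Theorem 2.1.

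## 3 Asymptotic Properties

Let $E_vg=E(vg)/Ev$, and define the centered weighted conditional expectation

$$\Pi_rg(t)=E(vg\mid x_r=t)/\bar v_r(t)-E_vg .$$

The equivalent kernel is $K_r(t)=K(t)[(\int Kz_rz_r^T)^{-1}z_r(t)]_0$. The asymptotic bias of the $r$th oracle estimator is

$$b_r=\frac{h_r^{p_r+1}}{(p_r+1)!}\int t^{p_r+1}K_r(t)\,dt\;\Big\{\gamma_r^{(p_r+1)}-E_v\gamma_r^{(p_r+1)}\Big\}.$$

For $q=2$, let $T$ be the $n\times n$ matrix with entries

$$T_{ij}=\frac{v_j}n\left\{\frac{v(x_{1i},x_{2j})f(x_{1i},x_{2j})}{\bar v_1(x_{1i})f_1(x_{1i})\,\bar v_2(x_{2j})f_2(x_{2j})}-\frac1{Ev}\right\}.$$

**Theorem 3.1** *Under A1–A5, the equations $B_r+\sum_{s\ne r}\Pi_rB_s=b_r$, $r=1,\dots,q$, have a unique continuous solution. For fixed $r$ and $i$,*

$$E(L_{ri}\mid\boldsymbol X)=B_r(x_{ri})+o_p(\beta), \tag{4}$$

$$\mathrm{Var}(L_{ri}\mid\boldsymbol X)=\frac{\int K_r^2}{nh_r\,\bar v_r(x_{ri})f_r(x_{ri})}\{1+o_p(1)\}. \tag{5}$$

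*For $q=2$, the matrix $I-T$ is invertible with probability tending to one, and*

$$E(L_{1i}\mid\boldsymbol X)=\big[(I-T)^{-1}(b_1-\Pi_1b_2)\big]_i+o_p\big(h_1^{p_1+1}+h_2^{p_2+1}\big). \tag{6}$$

Remarks:

1. Formulas (5) and (6) are Theorem 3.1 of KO, whose proof also computes the moments of $L$. Some such reading is necessary: for binary responses, (2) has no solution with positive probability.

2. Three corrections to the printed formulas are included.
   - The term in $\gamma_2$ has a minus sign, as it does in KO's own expression for $M^{-1}$.
   - The conditional expectation given $x_1$ and the centering term of $T$ are weighted by $v$. This has no effect when $v$ is constant.
   - The kernel is $K_r$, which equals $K$ for local linear fits.

3. If $\gamma_r$ is centered in the population instead of the sample, the bias shifts by a constant of order $O_p(n^{-1/2})$.

The triangle inequality and (3) give the moments of the estimator itself.

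**Corollary 3.1** *Under A1–A5 and the convention of Theorem 2.1,*

$$E(\Delta_{ri}\mid\boldsymbol X)=B_r(x_{ri})+o_p(\beta)+O_p(\sigma^2).$$

*If also $\beta=O\{(nh_r)^{-1/2}\}$ and $\sigma^2=o\{(nh_r)^{-1/2}\}$, then (5) holds for $\Delta_{ri}$. In particular, (4)–(6) hold with $\Delta$ in place of $L$ when all degrees equal $p$ and all bandwidths have order $n^{-1/(2p+3)}$.*

## 4 Discussion

The main theorem needs only Lemmas A.1 and A.2 below. Working with a norm shortens the proof, and it also lets the proof cover all of A5. An entry of $S_1\mathrm{diag}(v)S_2$ vanishes unless some observation falls in a rectangle of area $4h_1h_2$. Since A5 allows $nh_1h_2\to0$, most entries can be zero, and an entrywise approximation is then unavailable.

We do not prove global uniqueness of the solution of (2), or convergence of a particular algorithm. For the estimator itself, as opposed to its leading term, we claim only (3) and Corollary 3.1. The term $\sigma^2$ there has the order of the usual bias of a maximum likelihood estimator based on $nh$ observations, so we do not expect it to be removable.

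## A Proof of Theorems

We prove Theorem 3.1 first. Put $\omega_j=1+|\varepsilon_j|$ and $\tilde v_j=-l_j''(\eta_j)$. By A4, $v$ is continuous and positive, and $\omega_j$ has a uniformly bounded conditional exponential moment. Moreover,

$$\tilde v_j=v_j-\vartheta_j\varepsilon_j,\qquad |l_j'''(\eta_j+t)|\le C\omega_j\ \text{ for small }|t|,$$

where $\vartheta_j=\theta''(\eta_j)/\theta'(\eta_j)$ is bounded.

For vectors, let $\|a\|^2=n^{-1}\sum_j\omega_j|a_j|^2$. For functions on $[0,1]$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Lebesgue $L^2$ norm and the supremum norm. These norms extend to $q$-tuples in the usual way.

Divide $[0,1]$ into $N=\lceil\{n/(h\log n)\}^{1/2}\rceil$ equal bins. By A5,

$$Nh\to\infty,\qquad \tau:=(N\log n/n)^{1/4}\to0 .$$

A *step function* is constant on each bin. To *round* a function is to move its arguments to the bin midpoints.

**Lemma A.1** *Let $c_j=c(\boldsymbol x_j,y_j)$ satisfy $|c_j|\le C\omega_j$. With probability $1-o(n^{-k})$ for every $k$, all step functions $g,\chi$ and all $r,s$ satisfy*

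$$\Big|\frac1n\sum_jc_jg(x_{sj})\chi(x_{rj})-E\{c\,g(x_s)\chi(x_r)\}\Big|\le\tau\|g\|_2\|\chi\|_2 . \tag{7}$$

**Proof of Lemma A.1:** For independent symmetric random matrices $Z_j$ and $t>0$, Tropp (2012, Proposition 3.1 and Lemma 3.4) gives

$$\Pr\Big\{\lambda_{\max}\Big(\sum Z_j\Big)\ge y\Big\}\le e^{-ty}\,\mathrm{tr}\exp\Big(\sum\log Ee^{tZ_j}\Big).$$

Let $\iota_j\in\mathbb R^{qN}$ be $\sqrt N$ times the vector of bin indicators of $x_{1j},\dots,x_{qj}$, and take $Z_j=\pm c_j\iota_j\iota_j^T$. Since $|\iota_j|^2=qN$ and $E\iota_j\iota_j^T\preceq CI$, the exponential series gives

$$\log Ee^{tZ_j}\preceq Ee^{tZ_j}-I\preceq tEZ_j+Ct^2NI$$

when $tN$ is small. Include $-nEZ_1$ as a further summand, and take $y=n\tau$ and $t=\tau/(2CN)$. The spectral norm of $n^{-1}\sum(Z_j-EZ_j)$ then exceeds $\tau$ with probability at most $2qN\exp\{-\log n/(4C\tau^2)\}$. ■

Let $\Omega$ be the set of samples for which (7) holds with each of the weights $v_j$, $\tilde v_j$, $\varepsilon_j$, $\omega_j$ and $\omega_j1(\omega_j>\Gamma)$. The constant $\Gamma$ is chosen and used only in Lemma A.4. From now on $n$ is large, the sample lies in $\Omega$, and all constants and $o(\cdot)$ bounds are nonrandom and uniform.

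We record three consequences of (7). First, $\|g\|$ and $\|g\|_2$ are equivalent on step functions. In particular, centering is a bounded operation.

Second, call $\{t:|t-x|\le2h_r\}$ the *window* at $x$, and put

$$A_ra(x)=\frac1{nh_r}\sum_{j:\,|x_{rj}-x|\le2h_r}\omega_j|a_j| .$$

Applying (7) to the indicator of the bins that meet a window gives $A_r1\le C$. Hence $(A_ra)^2\le CA_r(a^2)$, and summing or integrating gives

$$\|A_ra\|+\|A_ra\|_2+h_r^{1/2}\|A_ra\|_\infty\le C\|a\| . \tag{8}$$

Third, let $k$ be continuous and vanish outside $[-1,1]$. Rounding $t$ changes $k\{(t-x)/h_r\}$ by $o(1)$, and only within the window. Applying (7) to the rounded function and the same indicator gives

$$\frac1{nh_r}\sum_jc_jk\Big(\frac{x_{rj}-x}{h_r}\Big)=\frac1{h_r}E\Big\{c\,k\Big(\frac{x_r-x}{h_r}\Big)\Big\}+o(1). \tag{9}$$

Members of a bounded equicontinuous family also change by $o(1)$ under rounding. We apply (7) to them without further comment.

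In the next lemma, $F_r$, $S_r$, $W_r$ and $M$ may be formed with either $c_j=v_j$ or $c_j=\tilde v_j$. Centering always uses $v_j$. In both cases $E(c_j\mid\boldsymbol x_j)=v_j$, so (9) yields

$$F_r(x)=\bar v_r(x)f_r(x)\int_{x+h_rt\in[0,1]}K(t)z_r(t)z_r(t)^Tdt+o(1). \tag{10}$$

The range of integration contains $[-1,0]$ or $[0,1]$, so $F_r^{-1}$ is bounded.

**Lemma A.2** *Under A1–A5, the following hold on $\Omega$.*

*(a) If $|e_j|\le C\omega_j|a_j|$ for all $j$, then $|S_re|\le CA_ra$, and $S_re$ is within $o(\|a\|)$ of a step function of $x_r$ in the norm $\|\cdot\|$.*

*(b) If $g$ is a step function of $x_s$ and $s\neq r$, then $\|(W_rg)^+-\Pi_rg\|=o(\|g\|)$.*

*(c) The operator $(\mathcal Mg)_r=g_r+\sum_{s\ne r}\Pi_rg_s$ has a bounded inverse on $(L^2[0,1])^q$, and*

$$\|g\|\le C\|Mg\|\qquad\text{for all }g\in\mathbb R^{nq}. \tag{11}$$

**Proof of Lemma A.2:** (a) Write $S_re(x)=n^{-1}\sum_jk(x,x_{rj})e_j$, and let $\bar k$ be the rounded kernel. By (10) and A2, $k=O(1/h_r)$ and $k-\bar k=o(1/h_r)$. Both kernels vanish outside the window. Now apply (8).

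(b) Take $\|g\|_2=1$, and put $\varphi(t)=E(vg\mid x_r=t)/\bar v_r(t)$. The map $g\mapsto\varphi$ has a continuous kernel, so these functions $\varphi$ are bounded and equicontinuous. Since $W_r1=1$, we have $W_r\varphi=\varphi+o(1)$. Also $\varphi^+=\Pi_rg+o(1)$ by (7). It remains to show that $\|W_ra\|=o(1)$ for $a_j=g(x_{sj})-\varphi(x_{rj})$.

By the definition of $\varphi$, the variable $c_ja_j$ has conditional mean zero given $x_{rj}$. Put

$$G(x)=\frac1n\sum_j\bar k(x,x_{rj})c_ja_j,\qquad \chi(t)=\int\bar k(x,t)G(x)\,dx .$$

Both are step functions, and $\|\chi\|_2\le C\|G\|_2$. By (7),

$$\|G\|_2^2=\frac1n\sum_jc_ja_j\chi(x_{rj})=o(\|G\|_2).$$

Thus $\|G\|=o(1)$, and $\|W_ra-G\|=o(1)$ by the proof of (a).

(c) The operator $\mathcal M-I$ has continuous kernels and is therefore compact. So it suffices to show that $\mathcal M$ is injective. If $\mathcal Mg=0$, then $E_vg_r=0$ and $E(v\sum_sg_s\mid x_r)=0$ for every $r$. Hence $E\{v(\sum_sg_s)^2\}=0$.

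By A3, each $t\in[0,1]$ is the $r$th coordinate of a point at which $f>0$. On a box around that point, $\sum_sg_s=0$ almost everywhere, which forces $g_r$ to be almost everywhere constant near $t$. As $[0,1]$ is connected, $g_r$ is constant, and hence zero.

For a tuple $g$ of step functions, (b) gives $\|Mg-\mathcal Mg\|=o(\|g\|)$. Also, $\mathcal Mg$ is uniformly within $o(\|g\|)$ of a tuple of step functions. Equivalence of the norms now proves (11) for such $g$.

For general $g$, write $g=Mg-(M-I)g$. By (a), there is a tuple $\bar g$ of step functions with $\|g-\bar g\|\le\|Mg\|+o(\|g\|)$. Since $M$ is bounded,

$$\|g\|\le\|g-\bar g\|+C\|M\bar g\|\le C\|Mg\|+o(\|g\|).\qquad■$$

**Proof of Theorem 3.1:** Take $c_j=v_j$. The solution $B=\mathcal M^{-1}b$ is a linear combination of $q$ fixed continuous tuples, with coefficients $h_r^{p_r+1}$.

*Bias.* The smoother $W_r$ reproduces polynomials of degree $p_r$. Taylor's theorem, (9) and (10) therefore give

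$$W_r\gamma_r(x)-\gamma_r(x)=\frac{h_r^{p_r+1}}{(p_r+1)!}\Big\{\gamma_r^{(p_r+1)}(x)\int t^{p_r+1}K_r(t)\,dt+o(1)\Big\}$$

on $[h_r,1-h_r]$. Elsewhere the left side is $O(h_r^{p_r+1})$, and the indicator of that boundary region has norm $o(1)$. Hence $\|E(\xi\mid\boldsymbol X)-b\|=o(\beta)$.

Rounding $B$ and using Lemma A.2(b) gives $\|MB-b\|=o(\beta)$. By (11),

$$\|E(L\mid\boldsymbol X)-B\|=o(\beta). \tag{12}$$

The observations are exchangeable and $\Omega$ is invariant under permutations. So the $n$ terms $1_\Omega\{E(L_{ri}\mid\boldsymbol X)-B_r(x_{ri})\}^2$ have a common expectation, which is $o(\beta^2)$ by (12). This proves (4).

For $q=2$, the matrix $T$ comes from a fixed continuous kernel. It is therefore bounded, and $Ta$ is within $o(\|a\|)$ of a step function of $x_1$. For step functions $g$ of $x_1$, (7) gives $Tg=\Pi_1\Pi_2g+o(\|g\|)$. The Schur complement $I-\Pi_1\Pi_2$ of $\mathcal M$ is invertible, so the proof of (11) applies to $I-T$. Since $(I-\Pi_1\Pi_2)B_1=b_1-\Pi_1b_2$, we obtain

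$$\|(I-T)^{-1}(b_1-\Pi_1b_2)-B_1\|=o(\beta),$$

and (6) follows by exchangeability.

*Variance.* Write $L_r-E(L_r\mid\boldsymbol X)=Q_r\varepsilon$, where $Q_r$ depends only on $\boldsymbol X$. Take any $e$ with $\sum e_j^2=n$, and put $g_r=Q_re$. Then

$$g_r=\Big(S_re-\sum_{s\ne r}W_rg_s\Big)^+ .$$

Apply Lemma A.2(a) with $a_j=e_j/\omega_j$, for which $\|a\|\le1$. Together with (11), it shows that $\|g\|\le C$ and that each $g_s$ is within $o(1)$ of a step function $\bar g_s$.

By (8), $A_r(g_s-\bar g_s)=o(h_r^{-1/2})$. For $s\ne r$, apply (7) to $|\bar g_s|$ and the indicator of the bins that meet a window. Since $f$ is bounded, this gives $A_r\bar g_s\le C+C\tau h_r^{-1/2}$. Consequently,

$$|Q_re-S_re|\le C+C\sum_{s\ne r}A_rg_s=o(h_r^{-1/2})$$

at every design point. As $e$ was arbitrary, each row of $Q_r-S_r$ has squared Euclidean length $o\{1/(nh_r)\}$.

It remains to find the variance of $S_r\varepsilon(x)$. This is the first diagonal entry of $F_r^{-1}(\sum_jw_{rj}^2v_jz_{rj}z_{rj}^T)F_r^{-1}$. By (9) and (10), it equals

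$$\frac{\int K_r^2+o(1)}{nh_r\,\bar v_r(x)f_r(x)}$$

on $[h_r,1-h_r]$. This interval contains $x_{ri}$ with probability tending to one, which proves (5). ■

We turn to the nonlinear equations. Let $d_{rj}(x)$ be $\gamma_r(x_{rj})$ minus its Taylor approximation of degree $p_r$ about $x$. It is $O(\beta)$ whenever $w_{rj}(x)>0$.

For a tuple $u$ of continuous functions $u_r:[0,1]\to\mathbb R^{p_r+1}$, put $g_r(u)=[u_r]_0^+$ and $a_r(u)=\sum_{s\ne r}g_s(u)$. Define

$$\Psi_r(u)(x)=\sum_jw_{rj}(x)z_{rj}(x)\psi_j\{t_{rj}(x)\},\qquad t_{rj}(x)=z_{rj}(x)^Tu_r(x)+a_{rj}(u)-d_{rj}(x).$$

If $\psi_j(t)=l_j'(\eta_j+t)$, then $\Psi(u)=0$ at the design points is exactly (2), with $\Delta=g(u)$. Here $u_r(x_{ri})$ holds the scaled coefficients of $\widehat P_{ri}$ minus the Taylor polynomial, up to an additive constant.

We use this $\psi_j$ on $[-\rho,\rho]$ and continue it along its tangents outside that interval. Then

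$$|\psi_j'(t)+\tilde v_j|\le C\omega_j\min(|t|,\rho). \tag{13}$$

We write $\Psi^0$ for the linear system obtained from $\psi_j(t)=\varepsilon_j-v_jt$. A zero $u^0$ of $\Psi^0$ satisfies $Mg(u^0)=\xi$, so $g(u^0)=L$.

**Lemma A.3** *Under A1–A5, for a sufficiently small constant $\rho$, the map $\Psi$ has exactly one zero on $\Omega$. For any $u,u'$, the differences $\delta=u-u'$ and $D=\Psi(u)-\Psi(u')$ satisfy*

$$C^{-1}\|D\|\le\|\delta\|\le C\|D\|,\qquad |\delta_r|\le C|D_r|+CA_ra_r(\delta), \tag{14}$$

$$\|\delta\|_\infty\le C\|D\|_\infty+Ch^{-1/2}\|D\| . \tag{15}$$

*The same holds for $\Psi^0$.*

**Proof of Lemma A.3:** Take $c_j=\tilde v_j$ for $\Psi$ and $c_j=v_j$ for $\Psi^0$. Put

$$(Ju)_r=F_ru_r+\sum_jw_{rj}z_{rj}c_ja_{rj}(u).$$

The centered first coordinate of $F_r^{-1}(Ju)_r$ is $(Mg(u))_r$. By (11), $\|g(u)\|\le C\|Ju\|$, and then $\|u\|\le C\|Ju\|$ by (8). Thus $J$ is bounded and has a bounded inverse on the finite-dimensional space of values at the design points.

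By (13) and the mean value theorem,

$$|D_r+(J\delta)_r|\le C\rho\{|\delta_r|+A_ra_r(\delta)\},$$

with $C$ independent of $\rho$. For small $\rho$ this gives (14), and (15) follows from (8).

The same estimate makes $u\mapsto u+J^{-1}\Psi(u)$ a contraction on the values at the design points, so these values are uniquely determined. With the $a_r$ now fixed, the map $u_r(x)\mapsto u_r(x)+F_r(x)^{-1}\Psi_r(u)(x)$ is a contraction that depends continuously on $x$. This extends the zero uniquely to $[0,1]$. ■

Call a function of $x_r$ a *bump* if it is $O\{1/(nh_r)\}$ and vanishes outside one window. A bump contributes $O(\sigma^2)$ to the right side of (15). The next lemma uses this to show that the modification of $\psi_j$ is inactive.

**Lemma A.4** *Under A1–A5, let $u$ be the zero of $\Psi$ and $\Lambda=\|u\|_\infty$. For all $\zeta>0$ and all $k$, $\Pr(\Omega,\ \Lambda>\zeta)=o(n^{-k})$.*

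**Proof of Lemma A.4:** By (9), $\|\Psi(0)\|_\infty=o(1)$. So (14) and (8) give

$$\|u\|=o(1),\qquad |u_r|\le o(1)+C\sum_{s\ne r}A_ru_s,\qquad \|u\|_2=o(1).$$

Suppose that $\Lambda>\zeta$, and let the supremum be attained by $u_r$ at $x$. Then $A_ru_s(x)\ge\lambda_0\Lambda$ for some $s\ne r$ and a constant $\lambda_0>0$.

Choose $\Gamma$ so large that, by (7), the terms with $\omega_j>\Gamma$ contribute at most a third of this bound. For a small constant $\lambda>0$, the same is true of the terms with $|u_s(x_{sj})|<\lambda\Lambda$. Each remaining term is at most $\Gamma\Lambda/(nh_r)$. After decreasing $\lambda$, we find at least $\lambda nh_r$ observations in the window with

$$\omega_j\le\Gamma,\qquad |u_s(x_{sj})|\ge\lambda\Lambda . \tag{16}$$

Let $m=\lceil\log n\rceil$. For a set $\mathcal I$ of $m$ indices, let $\mathcal E_{rs\mathcal I}$ be the event that the sample is in $\Omega$, that $\Lambda>\zeta$, and that the observations in $\mathcal I$ satisfy (16) and have their $x_r$ in a common window.

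Fix the observations outside $\mathcal I$. If some completion of the sample lies in $\mathcal E_{rs\mathcal I}$, choose one, and denote its system, zero and supremum by $\Psi'$, $u'$ and $\Lambda'$. For any other completion in $\mathcal E_{rs\mathcal I}$,

$$\Psi(u')-\Psi(u)=\Psi(u')-\Psi'(u').$$

Each component of the right side consists of $2m$ bumps multiplied by $O(1+\Lambda')$, plus a term $O(m\Lambda'/n)$ from the change in centering. By (15) and A5,

$$\|u-u'\|_\infty\le Cm\sigma^2(1+\Lambda')=o(\Lambda').$$

Hence every $x_{sj}$ with $j\in\mathcal I$ lies in the fixed set $\{|u_s'|\ge\lambda\zeta/2\}$. Since $\|u'\|_2=o(1)$, this set has length at most some nonrandom $\ell_n\to0$. Given one observation in $\mathcal I$, each of the others must therefore fall in a set of probability at most $Ch_r\ell_n$. By Fubini's theorem,

$$\Pr(\mathcal E_{rs\mathcal I})\le(Ch_r\ell_n)^{m-1}.$$

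On $\Omega\cap\{\Lambda>\zeta\}$, there is a pair $r,s$ for which $\mathcal E_{rs\mathcal I}$ occurs for a fraction at least $(\lambda h_r/2)^m$ of all sets $\mathcal I$. Markov's inequality gives

$$\Pr(\Omega,\ \Lambda>\zeta)\le Ch^{-1}(C\ell_n)^{m-1}=o(n^{-k}).\qquad■$$

**Proof of Theorem 2.1:** Let $\Omega^*=\Omega\cap\{\Lambda\le\zeta\}$, with $\zeta$ so small that $|t_{rj}(x)|\le\rho$ on $\Omega^*$ whenever $w_{rj}(x)>0$. On this event the zero $u$ of $\Psi$ solves (2). Conversely, any solution of the kind described in the theorem is a zero of $\Psi$ at the design points. Lemmas A.3 and A.4 thus give existence, uniqueness and consistency.

To prove (3), we substitute an approximate solution into $\Psi$. Write $u^0=E(u^0\mid\boldsymbol X)+U\varepsilon$. With $c_j=v_j$, the linear map $U$ satisfies $(JUe)_r=\sum_jw_{rj}z_{rj}e_j$. By (8) and (15), $\|Ue\|_\infty\le C\sigma$ if $\sum e_j^2=1$. If $e$ is a coordinate vector, the components of $JUe$ are bumps, and $\|Ue\|_\infty\le C\sigma^2$.

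Define $u^*=\bar u+U\varepsilon$, where

$$\bar u_r=F_r^{-1}\sum_jw_{rj}z_{rj}v_j\Big\{d_{rj}-\sum_{s\ne r}B_s(x_{sj})\Big\}.$$

Then $\|\bar u\|_\infty\le C\beta$, and $\|u^*-u^0\|=o(\beta)$ by (12) and (8). By (14),

$$\|u-u^0\|\le C\|\Psi(u^*)-\Psi^0(u^*)\|+o(\beta). \tag{17}$$

Fix $r$ and $x$, and drop them from the notation. At $u^*$, the arguments with $w_j>0$ have the form $t_j=t_j^0+\sum_k\nu_{jk}\varepsilon_k$, where

$$|t_j^0|\le C\beta,\qquad \sum_k\nu_{jk}^2\le C\sigma^2,\qquad |\nu_{jk}|\le C\sigma^2 .$$

Also $\sum w_j\le C$ and $\sum w_j^2\le C\sigma^2$. These bounds involve only the design, so they hold for every $\boldsymbol X$ that occurs in a sample from $\Omega$. By (13),

$$\Psi(u^*)-\Psi^0(u^*)=\sum_jw_jz_j\{\vartheta_j\varepsilon_jt_j+O(\omega_jt_j^2)\}. \tag{18}$$

We use the inequalities of Whittle (1960). For independent centered variables with bounded moments of order $2k$, $k\ge2$, the $L^k$ norm of a linear form or a centered quadratic form is at most a constant times the root sum of squares of its coefficients.

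Conditionally on $\boldsymbol X$, the first part of (18) is a linear form plus a quadratic form. The linear form has $L^4$ norm $O(\beta\sigma)$. The quadratic form has mean $O(\sigma^2)$ and centered $L^4$ norm $O(\sigma^2)$. By Hölder's inequality, the second part has $L^4$ norm $O(\beta^2+\sigma^2)$.

The Cauchy–Schwarz inequality absorbs the weights $\omega_i$ in the norm $\|\cdot\|$, so (17) gives

$$E\{1_\Omega\|u-u^0\|^2\}\le C\sigma^4+o(\beta^2).$$

By exchangeability, $E\{1_{\Omega^*}(\Delta_{ri}-L_{ri})^2\}$ obeys the same bound. Markov's inequality then gives (3) for the contribution from $\Omega^*$.

Off $\Omega^*$, the error $\Delta$ is bounded. The conditional probability of this event is $o_p(n^{-4})$, and $E(L_{ri}^4\mid\boldsymbol X)=O_p(1)$ by Theorem 3.1 and Whittle's inequality. By Cauchy–Schwarz, its contribution to the conditional mean square is $o_p(n^{-2})=o_p(\sigma^4)$. ■

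## References

Anselone, P. M. (1971). *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall.

Chen, Y., J. Fan, C. Ma, and K. Wang (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Annals of Statistics 47*, 2204–2235.

Hastie, T. J. and R. J. Tibshirani (1990). *Generalized Additive Models*. Chapman and Hall.

Hiabu, M., E. Mammen, and J. T. Meyer (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

Kauermann, G. and J. D. Opsomer (2000). Local likelihood estimation in generalized additive models. Sonderforschungsbereich 386, Paper 190, Ludwig-Maximilians-Universität München.

Lee, Y. K., E. Mammen, and B. U. Park (2010). Backfitting and smooth backfitting for additive quantile models. *Annals of Statistics 38*, 2857–2883.

Mammen, E., O. Linton, and J. Nielsen (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics 27*, 1443–1490.

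Opsomer, J. D. (2000). Asymptotic properties of backfitting estimators. *Journal of Multivariate Analysis 73*, 166–179.

Opsomer, J. D. and D. Ruppert (1997). Fitting a bivariate additive model by local polynomial regression. *Annals of Statistics 25*, 186–211.

Schmidt, J. P., A. Siegel, and A. Srinivasan (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics 8*, 223–250.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Annals of Statistics 14*, 590–606.

Tan, Z. and C.-H. Zhang (2017). Penalized estimation in additive regression with high-dimensional data. arXiv:1704.07229.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and its Applications 5*, 302–305.

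Xia, Y. (2009). A note on the backfitting estimation of additive models. arXiv:0903.3470.

Yu, K., B. U. Park, and E. Mammen (2008). Smooth backfitting in generalized additive models. *Annals of Statistics 36*, 228–260.
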